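\documentclass[letterpaper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{{\rm e}}
\newcommand{\whp}{w.h.p.}
\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Po}{{\rm Po}}

\begin{document}

\title{The Computational Phase Transition in Exact Cover\\ with Long Clauses, Assuming Sparse LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random instances of EC$k$, or Positive 1-in-$k$ SAT, whose variables have average degree $d$. For large fixed $k$ we locate the point at which finding a solution becomes hard, assuming that learning with errors (LWE) with equations of constant sparsity is hard for quantum computers. A polynomial-time algorithm finds a solution \whp\ if $d\le \ln k+\ln\ln k-O(1)$. Under sparse LWE, every polynomial-time algorithm, classical or quantum, fails \whp\ beyond $d=\ln k+O(\ln\ln k)$. Under a 3-sparse variant with coefficients $\pm1$, they fail beyond $d=\ln k+\ln\ln k+2$. Solutions exist \whp\ up to $d=1.58\ln k$, so under either assumption there is a phase which is both satisfiable and hard.
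\end{abstract}

\section{Introduction}

Many random constraint satisfaction problems seem to undergo two transitions as clauses are added: first their solutions become hard to find, and later they cease to exist. The second transition is increasingly well understood; see~\cite{av} for $k$-SAT. The evidence for the first consists of clustering results~\cite{aco} and lower bounds against restricted algorithms~\cite{bh}. These cannot settle the matter, since random XORSAT is clustered and yet is solved by Gaussian elimination.

Here we locate the first transition by a reduction, for the version of Exact Cover called EC$k$. A formula has $n$ Boolean variables and $m=\lfloor dn/k\rfloor$ clauses. Each clause is an independent uniformly random set of $k$ variables, exactly one of which must be true. We keep $k$ and the average degree $d$ fixed, and \whp\ means with probability tending to $1$ as $n\to\infty$.

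Kalapala and Moore~\cite{km} showed that a greedy algorithm solves EC3 with positive probability when $m/n\le0.546$, and suggested that choosing variables by their degree might do better. The satisfiability threshold of EC3 is predicted to be about $0.626$~\cite{rsz}. Moore~\cite{moore} found the exact threshold for regular formulas, which Zdeborov\'a and M\'ezard~\cite{zm} had predicted to be hard.

Our lower bound on the transition is unconditional. Our upper bounds rest on sparse forms of LWE~\cite{regev}. A \emph{sample} in dimension $\nu$ is a pair $(a,\langle a,s\rangle+e \bmod q)$. The secret $s\in\Z_q^\nu$ is uniform and is shared by all samples. The vectors $a$ and the noise terms $e$ are independent, and $e$ is an integer with mean $0$ and variance $\sigma^2$. The modulus is a prime $q=\Theta(\nu^\alpha)$, for a constant $\alpha>0$. Samples are \emph{pseudorandom} if every polynomial-time quantum algorithm has advantage $o(1)$ in telling them from samples with uniformly random second components.

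\begin{assumption}[sparse LWE]\label{as:1}
For some constants $j\ge3$ and $\eps>0$, and some modulus and noise with $\sigma^2\le q\nu^{-1-\eps}$, $q\nu^{1+\eps}$ samples are pseudorandom when $a$ is uniform among the vectors with exactly $j$ nonzero entries.
\end{assumption}

\begin{assumption}[signed 3-sparse LWE]\label{as:2}
For some constant $\eps>0$, and some modulus and noise with $\sigma^2\le q^2\nu^{-1-\eps}$, $\nu^{1+\eps}$ samples are pseudorandom when $a$ is presented as a sum of three independent uniformly random signed unit vectors.
\end{assumption}

The problem in Assumption~\ref{as:1} was introduced by Jain, Lin and Saha~\cite{jls}; see also~\cite{abk,bbtv,bha}. For example, it suffices that $\nu^5$ samples with $q\approx\nu^3$ and $\sigma=\sqrt\nu$ be pseudorandom for one constant $j$, however large. Known polynomial-time attacks need $\nu^{\Omega(j)}$ samples. Assumption~\ref{as:2} is an analogue of the hardness of noisy 3-XOR, and has been studied less. Neither is known to follow from ordinary LWE. Our main result is the following.

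\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for a random EC$k$ formula $\phi$ and all sufficiently large $k$.
\begin{enumerate}
\item[(i)] If $d\le\ln k+\ln\ln k-C$, a randomized polynomial-time algorithm finds a solution of $\phi$ \whp
\item[(ii)] Under Assumption~\ref{as:1}, if $d\ge\ln k+h\ln\ln k$, every polynomial-time quantum algorithm finds a solution with probability $o(1)$. Here $h$, and how large $k$ must be, depend only on $j$ and $\alpha$. Under Assumption~\ref{as:2} the same conclusion holds if $d\ge\ln k+\ln\ln k+2$.
\item[(iii)] If $d\le1.58\ln k$, then $\phi$ is satisfiable \whp
\end{enumerate}
\end{theorem}

Thus Assumption~\ref{as:1} determines the computational threshold to within a factor $1+o_k(1)$, and Assumption~\ref{as:2} to within an additive constant. The role of (iii) is to show that (ii) is not vacuous.

The hardness comes from a core. The \emph{$h$-core} is the largest set of clauses in which every variable occurs either never or at least $h$ times. It appears~\cite{molloy} at
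\[
d_h(k)=\min_{\xi>0}\ \xi\big/\Pr[\Po(\xi)\ge h-1]^{k-1}.
\]
Taking $\xi=\ln k+(h-1)\ln\ln k$ gives $\Pr[\Po(\xi)\le h-2]\le(1+o_k(1))/(k\ln k)$, so
\[
d_h(k)\le\ln k+(h-1)\ln\ln k+1+o_k(1).
\]
Part (ii) therefore follows from the next theorem.

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{as:1} the following holds for some $h=h(j,\alpha)$, and under Assumption~\ref{as:2} it holds for $h=2$. For all $k\ge3$ and $d>d_h(k)$, every polynomial-time quantum algorithm solves random EC$k$ with probability $o(1)$. The same is true for random regular formulas in which every variable has degree $d\ge\max(h,3)$.
\end{theorem}

For instance, regular formulas with $k=7$ and $d=3$ are \whp\ satisfiable~\cite{moore}, and under Assumption~\ref{as:2} they are hard. Note that $d_2(k)$ is also where the solutions of XORSAT cluster~\cite{am,ikkm}.

The closest earlier reductions are those of Vafa and Vaikuntanathan~\cite{vv}, from lattice problems to two dense problems, the symmetric perceptron and number partitioning. We know of no earlier reduction giving an asymptotically sharp threshold for finding solutions of an unplanted random formula with bounded clause length and constant density.

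One reason to include quantum algorithms is that random Exact Cover was the benchmark on which Farhi et al.~\cite{farhi} tested the adiabatic algorithm. Altshuler, Krovi and Roland~\cite{akr} later gave a perturbative argument that it fails. Under our assumptions, and for large $k$, no efficient quantum algorithm improves on the leading term of the classical threshold. Our results do not settle the original case $k=3$, where the core appears only in unsatisfiable formulas.

\section{The lower bound}

In this section we prove Theorem~\ref{thm:main}(i). We begin with conventions that are used throughout. We identify a variable with the set of clauses in which it occurs, so that a solution is a family of disjoint variables covering all the clauses. In the \emph{position model}, each of the $km$ positions in the clauses holds an independent uniform variable. With probability bounded away from zero no clause repeats a variable, and conditioning on this gives EC$k$. So whatever holds \whp\ in the position model holds \whp\ for EC$k$. Given the degrees, the position model is a uniform bijection between the positions and the \emph{copies} of the variables. By Azuma's inequality, a count that changes by $O(1)$ when two copies are exchanged is \whp\ within $n^{2/3}$ of its mean.

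Fix a large absolute constant $\mu$, take $k$ large, and define $d>1$ by $kd\e^{-d}=\mu$. Then $d=\ln k+\ln\ln k-\ln\mu+o_k(1)$. It suffices to treat this $d$, since we can add random clauses to a sparser formula. There are $(1+o(1))\mu m/2$ variables of degree 2, and $(1+o(1))Dm/5$ of degree 5, where $D=\mu d^3/24$. Let $G$ be the simple graph on the clauses in which two clauses are adjacent if they share a variable of degree 2.

Our algorithm, shown in Table~\ref{tab}, covers most clauses by a perfect matching of $G$. The others are covered first, with the help of a set $F$ from which the matching can spare any subset, up to parity. Such flexible sets are familiar from absorption arguments~\cite{mont}.

\begin{table}[t]
\noindent\rule{\textwidth}{1pt}
\begin{enumerate}
\item Split the clauses into a well-connected part $R$ of $G$ and a remainder $A$. Choose a scattered set $F\subset R$.
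\item Cover a small set $B$ containing all atypical clauses.
\item Cover the rest of $A$ with variables of degree 5 whose other clauses lie in $F$.
\item If an odd number of clauses remain, cover five of them with one variable. Cover the rest with a perfect matching of $G$.
\end{enumerate}
\noindent\rule{\textwidth}{1pt}
\caption{The algorithm.}\label{tab}
\end{table}

\begin{lemma}\label{lem:typ}
For some $\eta=\e^{-\Omega(\mu)}$ the following hold \whp
\begin{enumerate}
\item[(a)] Any $s$ clauses, $1\le s\le m/100$, span fewer than $\mu s/10$ edges of $G$.
\item[(b)] $G$ has an edge between any two disjoint sets of at least $m/1000$ clauses.
\item[(c)] At most $\eta m$ clauses have degree in $G$ outside $[0.9\mu,2\mu]$.
\item[(d)] Every set of at least $m/2$ clauses contains a variable of degree 5.
\item[(e)] Every subgraph of the clause--variable incidence graph with $s\le nk^{-50}$ nodes has at most $1.05s$ edges.
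\end{enumerate}
\end{lemma}

\begin{proof}
The union bounds for (a) and (e) are
\[
\sum_s\Big[\frac{\e m}{s}\Big(\frac{14s}{m}\Big)^{\mu/10}\Big]^s
\quad\text{and}\quad
\sum_s\Big[2\e^2k\Big(\frac{\e ks}{n}\Big)^{0.05}\Big]^s ,
\]
and both are $o(1)$. Variables of degree 2 and 5 fill an $o_k(1)$ fraction of the positions. Placing them one at a time gives the union bounds $4^m(1-10^{-6})^{\mu m/3}$ for (b) and $2^m(39/40)^{Dm/6}$ for (d). The degree of a clause in $G$ is asymptotically ${\rm Bin}(k,\mu/k)$, which gives (c).
\end{proof}

\emph{Step 1.} Remove the clauses in (c), and then repeatedly remove any clause with fewer than $\mu/2$ remaining neighbors. Each of the latter has at least $0.4\mu$ neighbors removed before it, so by (a) there are fewer than $\eta m$ of them. Let $A$ be the removed set and $R$ the rest, so $|A|\le2\eta m$. Put $\rho=1/(5\mu^2)$. Since degrees in $R$ are at most $2\mu$, we can greedily choose $F\subset R$ of size $\lfloor\rho m\rfloor$ such that no clause of $R$ has two neighbors in $F$.

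An \emph{option} for $a\in A$ is a variable of degree 5 occurring in $a$ and in four clauses of $F$. Call a clause \emph{bad} if it is in $A$ and has fewer than $D\rho^4/4$ options, or is in $F$ and contains more than $D\rho^4/100$ options. Condition on the placement of the variables of degree 2, which determines $A$ and $F$. Both counts are then asymptotically binomial. The first has mean at least $(1/2-o_k(1))D\rho^4$, provided that half the positions of the clause are still empty. This proviso fails for at most a fraction $2^k(\mu/k)^{k/2}+o(1)$ of the clauses. The second has mean at most $9\eta\rho^3D\le D\rho^4/400$. Since $D=\Omega(\ln^3k)$, the Chernoff bound shows that \whp\ the number $\beta$ of bad clauses is at most $mk^{-100}$.

\emph{Step 2.} Grow a subgraph $Z$ of the incidence graph, starting from the bad clauses. While some clause outside $Z$ has two paths of length at most 4 to $Z$ that begin with different edges, add both paths. This adds at most 7 nodes, and more edges than nodes. After $2\beta$ additions $Z$ would have at most $15\beta$ nodes and at least $\beta$ more edges than nodes, contradicting (e). So the set $B$ of clauses in the final $Z$ has size at most $15\beta$.

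We now solve the subformula $B$. Call a variable \emph{shared} if it occurs in two or more of its clauses. We may delete a clause with at most one shared variable. We may also delete two clauses that each have exactly two shared variables, if they have a common variable occurring in no third clause. In both cases a solution of the smaller formula extends: in the second case set that common variable false, and then complete each deleted clause with its unshared variables.

These deletions, with sharing recomputed each time, exhaust $B$. Otherwise the remaining clauses and shared variables form a graph of minimum degree 2 with no path clause--variable--clause of nodes of degree 2. Such a graph is obtained from a multigraph of minimum degree 3 by putting at most three nodes on each edge. It therefore has at least $12/11$ edges per node, contradicting (e).

Put the true variables of this solution into our cover. They are disjoint, because by the construction of $Z$ a clause outside $B$ contains at most one variable that occurs in $B$. By Cauchy--Schwarz they cover at most $(|B|\sum_v\deg(v)^2)^{1/2}\le m/10$ clauses \whp\ Call a variable \emph{blocked} if it occurs in a covered clause. An uncovered clause has a path of length at most 4 to $Z$ through each of its blocked variables, so it has at most one blocked variable.

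\emph{Step 3.} Each option meets at most $\Delta=D\rho^4/25$ options of other clauses. Each uncovered clause of $A$ has at least $D\rho^4/4-1\ge6\Delta$ unblocked options. By the Local Lemma, if the vertices of a graph of maximum degree $\Delta$ are split into classes of size at least $2\e\Delta$, there is an independent set with one vertex in each class~\cite{as}. It can be found in expected polynomial time~\cite{mt}. This gives disjoint unblocked options covering the rest of $A$.

\emph{Step 4.} At least $0.8m$ clauses remain, all in $R$. If their number is odd we cover five of them using (d). Let $W$ be the set now remaining. Each of its clauses lost at most one neighbor in Step 2, one in Step 3, and five here. So $G[W]$ has even order and minimum degree at least $\mu/2-7$.

If $G[W]$ had no perfect matching, Tutte's theorem would give a set $X$ whose removal leaves at least $|X|+2$ components. Picking one clause from each component, (b) gives $|X|\le m/500$. By (b) again, the union $Y$ of all components but the largest has $|Y|<m/1000$. Since $|Y|>|X|$, the set $X\cup Y$ spans at least $(\mu/2-7)|Y|/2\ge\mu|X\cup Y|/10$ edges, contradicting (a). Edmonds' algorithm finds the matching, which proves Theorem~\ref{thm:main}(i).

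\section{The upper bound}

In this section we prove Theorem~\ref{thm:hard}. If $x\in\{0,1\}^n$ is a solution, then every clause $a$ satisfies
\begin{equation}\label{eq:rel}
\sum_{v\in a}(kx_v-1)=0 .
\end{equation}
We will label the clauses of the core with vectors, so that the labels around each variable add up to a sum of LWE vectors. Then (\ref{eq:rel}) gives a short linear relation among those vectors, and the standard dual attack breaks LWE.

The difficulty is that the formula must have the right distribution, although every clause has exactly $k$ positions. In particular, each label must be used a multiple of $k$ times. We arrange this with a few variables that reuse samples, placed where the reuse cannot be detected. Write $\Sigma\tau$ for the sum of the entries of a tuple $\tau$.

\begin{lemma}\label{lem:red}
Fix $k\ge3$, $h\ge2$ and $d>d_h(k)$, and let $s_0=\max(h,3)$. Let $L$ be a set of $N$ elements of an abelian group, called labels, with $L=-L$ if $h=2$. Let $n=\Theta(N\ln^5N)$. Suppose that for any $s_0\le s\le\ln n$ we can request a fresh uniform tuple in $L^s$.

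Then a polynomial-time procedure making $O(n\ln n)$ requests outputs a formula $\phi$ distributed exactly as in the position model. With high probability, it can convert any solution of $\phi$ into integers $z_\tau$, one for each requested tuple and not all zero, with $|z_\tau|\le k^2$ and $\sum_\tau z_\tau\,\Sigma\tau=0$.
\end{lemma}

\begin{proof}
\emph{The template.} Draw $\phi_0$ from the position model and let $U$ be its $h$-core. From now on degrees, copies and positions refer to $U$. Let $\xi$ be the largest solution of $\xi=d\Pr[\Po(\xi)\ge h-1]^{k-1}$. We use the following known facts~\cite{molloy,cw}. With high probability $U$ has $(\xi\Pr[\Po(\xi)\ge h-1]+o(1))n$ positions, and $(\Pr[\Po(\xi)=i]+o(1))n$ variables of each fixed degree $i\ge h$. Given $U$ and the degrees, the bijection between copies and positions is uniform. Also, all degrees are \whp\ at most $\ln n$.

Let $t=\lceil N\ln^2N\rceil$, and call the first $t$ variables of degree $s_0$ \emph{candidates}. Let $H_0$ be the incidence multigraph of $U$, restricted to the candidates and the variables of degree 2. Let $Y$ be the set of clauses in components of $H_0$ that contain a cycle. A variable of the core is \emph{special} if it is in $H_0$ or occurs in $Y$, and \emph{ordinary} otherwise. Let $H$ be the incidence graph of $U\setminus Y$ and the special variables occurring there. We claim that \whp:
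\begin{enumerate}
\item[(a)] $H$ is a forest with components of size $O(\ln^2n)$. Its variables have degree at least $s_0$ in $H$, except that degree 2 is possible when $h=2$.
\item[(b)] $H$ has $\Omega(n)$ isolated clauses. It also has $t'=\Omega(t)$ \emph{stars}, that is, components consisting of one candidate and $s_0$ clauses.
\end{enumerate}

Indeed, in an exploration of $H_0$ each clause leads to $\lambda+o(1)$ new clauses in expectation, where $\lambda=0$ if $h\ge3$ and $\lambda=(k-1)\xi/(\e^\xi-1)$ if $h=2$. In the latter case, the logarithmic derivative of $\xi/(1-\e^{-\xi})^{k-1}$ is $(1-\lambda)/\xi$, and $\lambda$ is strictly decreasing in $\xi$. So $d>d_2(k)$ gives $\lambda<1$. As usual in a subcritical configuration model with bounded degrees, all components of $H_0$ then have size $O(\ln n)$ \whp\ The expected number of cycles is $O(1)$, and is $o(1)$ if $\lambda=0$. So \whp\ $|Y|\le\ln^2n$, and $Y$ is empty if $h\ge3$.

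Given $H_0$, the other $\Omega(n)$ positions are filled uniformly. Hence \whp\ each special variable outside $H_0$ occurs only once in $Y$, and all other occurrences of these variables lie in distinct tree components of $H_0$. They have degree at least 3 in $U$, so (a) follows. The fraction of positions used by $H_0$ is bounded away from 1. So a clause is isolated in $H_0$, and a candidate forms a star, with probability $\Omega(1)$. These counts are concentrated, and only $O(\ln^3 n)$ components differ in $H$, which gives (b).

\emph{The labels.} We label the copies and clauses outside $Y$ in four stages. A copy of a special variable always gets the label of its clause.

1. For each ordinary variable, request a tuple whose length is its degree, and write the entries on its copies.

2. In each component of $H$ that is not a star or an isolated clause, give one clause a uniform label and move outwards. Suppose we reach a variable from a clause labelled $\ell$. If it has degree 2 in $H$, label its other clause $-\ell$. Otherwise give it a fresh tuple with first entry $\ell$, and label its other clauses with the other entries.

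For this stage we request $n$ tuples of each length and sort them into queues by first entry. In the analysis we treat the queues as infinite. Then each label is uniform, and different components are independent. Only $O(t)$ variables need a tuple, so by (a) and the Chernoff bound each queue is \whp\ used $O(\ln^3n)$ times. The actual queues have length $\Theta(\ln^5n)$, which suffices.

3. Request tuples $\tau_1,\dots,\tau_{t'}\in L^{s_0}$. Write $\tau_i$ on $y_i$ of the stars, where $0\le y_i\le k$ and $\sum y_i=t'$, so that the total number of copies carrying each label is divisible by $k$.

To see that this is possible, let $c(\tau)\in\Z_k^L$ count the labels in $\tau$, and let $T=\lceil3N\ln N\rceil$. We show that \whp\ the vectors $(c(\tau_i),1)$ with $i\le T$ generate the group
\[
\Gamma=\Big\{(c,u)\in\Z_k^L\times\Z_k:\ \sum_\ell c_\ell=s_0u\Big\}.
\]
If not, they lie in the kernel of a nonzero homomorphism $\Gamma\to\Z_p$, for some prime $p\mid k$. It has the form $(c,u)\mapsto\sum_\ell f(\ell)c_\ell+\beta u$. By adding a multiple of the defining relation, we may assume that $0$ is a most frequent value of $f$. Let $w$ be the size of the support of $f$. If $w=0$, then $\beta\ne0$ and no tuple is in the kernel. Otherwise, conditioning on all entries but one shows that a tuple is in the kernel with probability at most $1-w/N$. The union bound is $\sum_p\sum_{w\ge1}p(pN)^wN^{-3w}=o(1)$.

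Let $c^*$ count the labels on copies in Stages 1 and 2. There are $k|U\setminus Y|$ copies in all, so $(-c^*,t')\in\Gamma$. Solving a linear system modulo $k$ expresses this vector with coefficients $y_1,\dots,y_T\in\{0,\dots,k-1\}$. Since $T=o(t')$, the difference $t'-\sum_{i\le T}y_i$ is a positive multiple of $k$. We make it up by using further tuples $k$ times each.

4. Let $D_\ell$ be the number of copies labelled $\ell$, minus $k$ times the number of clauses labelled $\ell$. Give the label $\ell$ to $D_\ell/k$ of the isolated clauses.

The numbers $D_\ell/k$ are integers whose sum is the number of isolated clauses, so we need only check that they are nonnegative. The stars \whp\ contribute $O(\ln^2n)$ to each $D_\ell$. The rest is a sum of independent terms of size $O(\ln^2n)$, whose absolute values have total mean $O(\ln^5n)$. By (b) its mean is $\Omega(\ln^5n)$. Bernstein's inequality shows that it falls below half its mean with probability $\exp(-\Omega(\ln^3n))$.

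\emph{The formula.} Each label now appears on as many ordinary copies as ordinary positions, where a position has the label of its clause. Obtain $\phi$ from $\phi_0$ by rematching the ordinary copies to these positions, uniformly within each label. If any earlier step failed, rematch them uniformly without regard to labels.

Condition on $\phi_0$, on Stages 2--4, and on how often each label occurs in Stage 1. This determines the labels of the positions and whether a step failed. The arrangement of the labels on the ordinary copies is still uniform, so in either case the rematching is a uniform bijection. Permuting the contents of the ordinary positions does not change how often a variable occurs in any set of clauses containing $U$, so it preserves the core. It also preserves the degrees, $H_0$, $Y$ and the set of ordinary positions. These permutations therefore split all formulas into classes, and $\phi$ is a uniform member of the class of $\phi_0$. Hence $\phi$ is uniform.

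\emph{The relation.} Multiply (\ref{eq:rel}) by the label of $a$, sum over $a\in U\setminus Y$, and group the terms by variable. A variable of degree 2 in $H$ contributes zero. A variable $v$ carrying a tuple $\tau$ contributes $(kx_v-1)\Sigma\tau$. No tuple is carried by more than $k$ variables, and the tuple of an ordinary variable has coefficient $-1$ or $k-1$.
\end{proof}

The same proof applies to the configuration model of regular formulas of degree $d\ge\max(h,3)$. There $U$ is the whole formula, we take $s_0=d$, and $\lambda=0$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first produce the tuples, so that each $\Sigma\tau$ is a sum of at most $\ln n$ sample vectors used for no other tuple. We do this by adding samples that share an index, as in the resolution step of~\cite{bha}. Let $u_1,\dots,u_\nu$ be the unit vectors, and let $\tilde O$ hide powers of $\ln\nu$.

Under Assumption~\ref{as:2}, take $L=\{\pm u_i\}$ and $h=2$. Each sample is a uniform triple. To lengthen a uniform tuple ending in $\ell$, take a fresh sample $(-\ell,\ell',\ell'')$ and replace $\ell$ by $\ell',\ell''$.

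Under Assumption~\ref{as:1}, take $L=\{\gamma u_i:\gamma\in\Z_q\setminus\{0\}\}$, $c=\lceil\alpha\rceil+1$ and $h=j^2+c(j+1)$. List the nonzero entries of each sample in random order. To produce a tuple of length $s\ge h$, first draw the pattern of equalities among $s$ independent uniform indices. Say it has $s-c'$ classes. Since $\Pr[c'>c]\le(s^2/\nu)^{c+1}$, \whp\ $c'\le c$ in all $\tilde O(\nu^{\alpha+1})$ requests. Put $s'=s-c'j$ and $w=\lceil s'/j\rceil$, so that $0\le wj-s'<j\le w$.

Now add up $w$ samples, discarding unsuitable ones. Each of the last $wj-s'$ must meet the support of the running sum only in its first index, which we prescribe at random, and must not cancel there. The others must be disjoint from the running sum. The result consists of $s'\ge c$ labels with distinct indices. Assign one of these at random to a member of each class of size greater than one. For each of the $c'$ other members of these classes, draw a sample whose first index is that of the class and whose other indices are new, and assign it the first entry. Distribute all remaining labels at random among the singleton classes.

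By symmetry the indices are uniform given the pattern. The coefficients are independent and uniform on $\Z_q\setminus\{0\}$, since the sum of two such coefficients, conditioned to be nonzero, has the same law. So the tuple is uniform given its pattern.

In both cases we sort the samples into queues, by first label or by first index. With infinite queues the requests are independent, treat the queues symmetrically, and \whp\ consume $O(\ln n)$ samples each. By the Chernoff bound $\tilde O(N)$ samples suffice, and both assumptions provide more. Thus we simulate all requests to within total variation distance $o(1)$.

Suppose now that an algorithm succeeds with probability at least $\delta>0$ for infinitely many $n$. For each such $n$ there is a $\nu$ with $n=\Theta(N\ln^5N)$. Given $\nu$, we can find a size in this range with success probability at least $\delta/2$ by testing the algorithm on formulas of our own. Apply Lemma~\ref{lem:red} at that size and run the algorithm on $\phi$. With probability $\Omega(\delta)$ we obtain integers $z_i$, not all zero, with
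\[
\sum_iz_ia_i=0,\qquad |z_i|\le k^2,\qquad \sum_iz_i^2=\tilde O(N).
\]
So far we have not looked at the second components $b_i$ of the samples. Accept if $z$ was found and $\sum z_ib_i$ is within $q/4$ of zero modulo $q$. For LWE samples this sum is $\sum z_ie_i$, whose variance is $\tilde O(N\sigma^2)=o(q^2)$ under either assumption. It therefore passes the test \whp\ For uniform $b_i$ the sum is uniform, and passes with probability $1/2+o(1)$. The advantage is $\Omega(\delta)$ for infinitely many $\nu$, a contradiction.
\end{proof}

\section{Satisfiability in the hard phase}

In this section we prove Theorem~\ref{thm:main}(iii). We first cover nearly all clauses, and then remove the defect. The second part adapts the deletion and replacement arguments developed for $k$-SAT by Carenini~\cite{car}, OpenAI~\cite{oai} and Panchenko~\cite{pan}.

Let $V=\{1,\dots,n\}$, $P_K=\{n+1,\dots,n+K\}$ and $K_0=\lfloor n/k^2\rfloor$. Make each $k$-subset of $V\cup P_{K_0}$ a clause independently with probability $p$, where $p\binom nk=1.581\,n\ln k/k$. By monotonicity it suffices to show that the clauses inside $V$ are \whp\ satisfiable.

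For disjoint sets of variables $V'$ and $P$, consider the clauses inside $V'\cup P$. A \emph{packing} for $(V',P)$ is a subset of $V'$ containing at most one variable of each such clause. Its \emph{cost} is the number of these clauses that it misses. Thus the variables of $P$ are held false. Let $X(K)$ be the least cost for $(V,P_K)$. This is nondecreasing in $K$, and we must show that $X(0)=0$.

\begin{lemma}\label{lem:near}
With high probability $X(K_0)\le nk^{-100}$.
\end{lemma}

\begin{proof}
Condition on the total number $m$ of clauses and pass to the position model. The average degree is $d=(1.581+O(1/k))\ln k$. Let $\ell=\lfloor d/\e\rfloor$. By Stirling's formula, \whp\ at least $m\e^\ell\cdot k\e^{-(1-1/\e)d}/d^2$ variables of $V$ have degree $\ell$. As $1.581(1-1/\e)<1$, we can select $M=\lceil m\e^\ell\ln^3k\rceil$ of them.

First we show that $M/3$ independent uniform $\ell$-sets of clauses \whp\ contain a matching that misses at most $2^{-\ln^2k}m+\ell$ clauses. This is the fragmentation argument of~\cite{fknp,pp}, which we recall. A random set $S$ is \emph{$\kappa$-spread} if $\Pr[T\subseteq S]\le\kappa^{-|T|}$ for all $T$. A uniform perfect matching of $m'=\ell\lfloor m/\ell\rfloor$ clauses contains $s$ given disjoint $\ell$-sets with probability $\prod_{i<s}\binom{m'-i\ell-1}{\ell-1}^{-1}$. These binomials decrease, and the geometric mean of all $m'/\ell$ of them is asymptotic to $\e^{1-\ell}\binom{m-1}{\ell-1}$. So the matching is $2\kappa$-spread for $\kappa=\e^{-\ell}\binom{m-1}{\ell-1}$.

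Let $S$ be $\kappa$-spread with $|S|\le r$, where $r=\Theta(m)$. Let $Z$ contain each $\ell$-set independently with probability $16/\kappa$. Let $T\subseteq S$ be a smallest set of the form $S'\setminus Z$, where $S'\subseteq S\cup Z$ is a possible value of $S$. By minimality, $T$ lies in every possible value of $S$ contained in $Z\cup T$. So $Z\cup T$ leaves at most $2^r$ choices for $T$. Summing over $Z\cup T$ gives
\[
\Pr[\,|T|\ge r/2\,]\le2^r\sum_{s\ge r/2}(\kappa/16)^s\kappa^{-s}\le2^{1-r}.
\]
Thus for almost every $Z$, conditioning $T$ on $|T|<r/2$ halves $r$ and loses only a factor $1-o(1)$ in the spread. Repeating this $\lceil\ln^2k\rceil$ times uses fewer than $M/4$ random sets and gives the matching.

Now place our $M$ variables one at a time. Call a clause \emph{crowded} once more than $k/(3\ell)$ of its positions are filled. Any given $\ell$-set of uncrowded clauses is the next variable with probability at least $\frac12\binom m\ell^{-1}$. So we can couple the variables with $M$ independent uniform $\ell$-sets, each kept with probability $1/2$, such that each kept set avoiding the crowded clauses is a variable. On average a clause has $\ell M/m\le k^{0.6}$ filled positions, so \whp\ at most $2^{-\sqrt k}m$ clauses become crowded. Take the above matching among the kept sets, and discard the sets that meet crowded clauses.
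\end{proof}

Call a clause \emph{narrow} if it has at most five variables in $V$. Let $W(K)$ count the narrow clauses inside $V\cup P_K$. For $K\le\theta n$ and $\theta\le k^{-2}$,
\begin{equation}\label{eq:narrow}
\E W(K)\le p\binom K{k-5}\binom{n+K}5\le n\theta^{k-8}.
\end{equation}
Call $K$ \emph{abnormal} if $X(K)\ge\max(1,2W(K))$. Let $\mathcal G$ be the event that in each clause at most one pair of variables also lies together in another clause. By a first moment bound $\mathcal G$ holds \whp

\begin{lemma}\label{lem:del}
For $1\le b\le n$, let $I_b$ be the set of abnormal $K\le K_0$ with $X(K)=b$. Then $\E[\,|I_b|\,1_{\mathcal G}]\le k^{13}(n/b)^{4/5}$.
\end{lemma}

\begin{proof}
The set $I_b$ is an interval. Put $t=\lceil(n/b)^{4/5}\rceil$, and suppose that $\mathcal G$ holds and $K,K+t\in I_b$. Take an optimal packing $x$ at time $K+t$. The $b$ clauses it misses all lie in $V\cup P_K$, and at least $b/2$ of them are not narrow. Each such clause $a$ contains $v_1,\dots,v_5\in V$, no two of which lie together in another clause. Define
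\[
V'=V\setminus a,\quad P=(P_K\cup a)\setminus\{v_1,\dots,v_5\},\quad P^i=P\cup\{v_l:l\ne i\},\quad Q=P_{K+t}\setminus P_K .
\]
Let $\cS(P')$ be the family of packings for $(V',P')$ of cost less than $b$. It shrinks as $P'$ grows. Let $N_i$ be the set of variables of $V'$ lying in some clause that contains $v_i$ but no other $v_l$. Say that a set \emph{hits} a family if it meets every member. Then
\begin{equation}\label{eq:event}
\text{for every $i$,}\quad \cS(P^i\cup Q)\ne\emptyset\quad\text{and}\quad N_i\text{ hits }\cS(P^i).
\end{equation}
The first statement is witnessed by $x$. If the second failed, adding $v_i$ to a member of $\cS(P^i)$ that avoids $N_i$ would give $X(K)<b$.

Now fix a $k$-set $a$ and $v_1,\dots,v_5\in a\cap V$. Let $E_K$ be the event (\ref{eq:event}), for those $K\le K_0-t$ with $a\subseteq V\cup P_K$. It is independent of whether $a$ is a clause. We will show that
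\begin{equation}\label{eq:sum}
\sum_K\Pr[E_K]\le k^7t^{-1/4}.
\end{equation}
The expected number of clauses is at most $n$, so (\ref{eq:sum}) gives $\frac b2\E[(|I_b|-t)_+1_{\mathcal G}]\le nk^{12}t^{-1/4}$, and the lemma follows.

Let $g(P')$ be the probability, given the clauses inside $V'\cup P'$, that an independent copy of $N_1$ hits $\cS(P')$. It increases with $P'$, and its law depends only on $|P'|$.

\emph{Claim.} Suppose $g(P')\ge\gamma$, and add up to $n$ new variables to $P'$ one at a time. Then the conditional expected number of steps for which $\cS$ is nonempty is at most $k^5\gamma^{-4}$.

We may assume $\gamma\ge n^{-1/4}$. Put $s=\lceil2k^2/\gamma\rceil$ and $J=\lceil64s/\gamma\rceil$. The set $N_1$ is exchangeable and has mean size at most $k^2$. So a uniform $s$-subset of $V'$ hits $\cS(P')$ with probability at least $\gamma/2$, and $s$ independent uniform points do so with probability at least $\gamma/4$.

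Say that a point, or a pair of points, \emph{eliminates} the sets containing it. Consider a nonempty family whose common intersection is a fraction $f$ of $V'$. A random point eliminates the whole family with probability $f$. We check that $J$ random pairs do so with probability at least $f-8/J$. This is trivial if $f<4/J$. Otherwise the probability is at least $1-\e^{-y}\ge y/(1+y)$, where $y=Jf^2/2\ge2f$. This is at least $f$ if $f\le1/2$, and at least $1-8/J$ if $f>1/2$.

Replacing the $s$ points one at a time, we find that $sJ$ random pairs eliminate $\cS(P')$ with probability at least $\gamma/8$. Each new variable independently, with probability at least $1/2$, lies in a clause whose other variables are all in $V'$. That clause supplies a uniform pair which no packing may contain. So the expected number of steps is at most $16sJ/\gamma=O(k^4\gamma^{-4})$, proving the claim.

Let $\psi(\gamma)=\min(1,k^5\gamma^{-4}/t)$ and $\Psi(u)=\int_0^u\psi$, so that $\Psi(1)\le2k^{5/4}t^{-1/4}$. By the claim and Markov's inequality, $\cS(P'\cup Q)$ is nonempty with conditional probability at most $\psi(g(P'))$. We split $E_K$ into two cases.

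In the first, all five sets $N_i$ hit $\cS(P)$. Given the clauses inside $V'\cup P$, these five events and the event $\cS(P\cup Q)\ne\emptyset$ depend on disjoint sets of possible clauses. So this case has probability at most $\E[g(P)^5\psi(g(P))1_{\cS(P)\ne\emptyset}]$. For each $\gamma=1/2,1/4,\dots$, apply the claim at the first $K$ with $g(P)>\gamma$. The sum over $K$ is then at most
\[
\sum_\gamma(2\gamma)^5\psi(\gamma)\,k^5\gamma^{-4}\le64k^5\Psi(1).
\]

In the second, some $N_i$ hits $\cS(P^i)$ but not $\cS(P)$. The set $N_i$ is independent of the clauses inside $V'\cup P^i\cup Q$. Since $\psi$ is nonincreasing, for each $i$ this case has probability at most
\[
\E\big[(g(P^i)-g(P))\,\psi(g(P^i))\big]\le\E\Psi(g(P^i))-\E\Psi(g(P)).
\]
As $|P^i|=|P|+4$, the sum over $K$ telescopes to at most $4\Psi(1)$. The two cases total at most $(64k^5+20)\Psi(1)$, which proves (\ref{eq:sum}).
\end{proof}

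To finish, let $\theta_i=2^{-i}k^{-2}$ and $K_i=\lfloor\theta_in\rfloor$. Let $\mathcal E_i$ be the event $X(K_i)\le n\theta_i^{50}$. By Lemma~\ref{lem:near}, $\mathcal E_0$ holds \whp\ For the first $i$ with $n\theta_i^{50}<1$, the event $\mathcal E_i$ implies $X(0)=0$.

For any smaller $i$, sum Lemma~\ref{lem:del} over $b\le n\theta_i^{50}$. On $\mathcal G$, the expected number of abnormal $K$ with $X(K)\le n\theta_i^{50}$ is at most $k^{14}n\theta_i^{10}\le n\theta_i^3$. So the probability that $\mathcal G$ and $\mathcal E_i$ hold and every $K\in[K_{i+1},K_i]$ is abnormal is at most $2\theta_i^2$. If one such $K$ is not abnormal, then $X(K_{i+1})\le2W(K_i)$. With (\ref{eq:narrow}) and Markov's inequality, this gives
\begin{equation}\label{eq:step}
\Pr\big[\mathcal G,\ \mathcal E_i,\ X(K_{i+1})>\tfrac12n\theta_{i+1}^{50}\big]\le3\theta_i^2 .
\end{equation}
Hence for each fixed $i\ge1$ we have $X(K_i)\le\frac12n\theta_i^{50}$ with probability at least $1/2$. Adding a clause $a$ changes $X(K_i)$ by at most $1+\sum_{v\in a}\deg(v)$, so $X(K_i)$ has variance $O(n)$ by the Efron--Stein inequality. Therefore $\mathcal E_i$ holds \whp\ Applying (\ref{eq:step}) from that $i$ onwards gives $\Pr[X(0)>0]\le4\theta_i^2+o(1)$. Since $i$ is arbitrary, this completes the proof of Theorem~\ref{thm:main}.

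\section{Conclusion}

For large $k$, and assuming sparse LWE, random EC$k$ passes from easy to hard at $d=(1+o_k(1))\ln k$, well inside its satisfiable phase. Under the signed 3-sparse assumption the transition is within an additive constant of the appearance of the 2-core. It would be interesting to close this remaining gap, and to base the hardness on ordinary LWE. For EC3 the 2-core appears only at $m/n\approx0.818$, so showing that its satisfiable formulas are hard would need a different idea.

\begin{thebibliography}{99}
\small
\bibitem{aco} D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions. FOCS 2008.
\bibitem{am} D. Achlioptas and M. Molloy, The solution space geometry of random linear equations. \emph{Random Struct. Alg.} 46 (2015).
\bibitem{av} D. Achlioptas and F. Vorobyev, The random $k$-SAT threshold. arXiv:2612.21251.
\bibitem{abk} S. Agrawal, A. Bagchi and R. Kumar, Spectral method attacks sparse LWE, sparse LPN and beyond. arXiv:2603.27190.
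\bibitem{as} N. Alon and J. Spencer, \emph{The Probabilistic Method}, Chapter 5. Wiley.
\bibitem{akr} B. Altshuler, H. Krovi and J. Roland, Anderson localization casts clouds over adiabatic quantum optimization. arXiv:0912.0746.
\bibitem{bbtv} K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan, Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
\bibitem{bha} G. Bresler and A. Harbuzova, Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
\bibitem{bh} G. Bresler and B. Huang, The algorithmic phase transition of random $k$-SAT for low degree polynomials. FOCS 2021.
\bibitem{cw} J. Cain and N. Wormald, Encores on cores. \emph{Electron. J. Combin.} 13 (2006).
\bibitem{car} G. Carenini, ECCC Report TR26-229 (2026).
\bibitem{farhi} E. Farhi, J. Goldstone, S. Gutmann, J. Lapan, A. Lundgren and D. Preda, A quantum adiabatic evolution algorithm applied to random instances of an NP-complete problem. \emph{Science} 292 (2001).
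\bibitem{fknp} K. Frankston, J. Kahn, B. Narayanan and J. Park, Thresholds versus fractional expectation-thresholds. \emph{Ann. Math.} 194 (2021).
\bibitem{ikkm} M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, The set of solutions of random XORSAT formulae. \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{jls} A. Jain, H. Lin and S. Saha, A systematic study of sparse LWE. CRYPTO 2024.
\bibitem{km} V. Kalapala and C. Moore, The phase transition in Exact Cover. arXiv:cs/0508037.
\bibitem{molloy} M. Molloy, Cores in random hypergraphs and Boolean formulas. \emph{Random Struct. Alg.} 27 (2005).
\bibitem{mont} R. Montgomery, Spanning trees in random graphs. \emph{Adv. Math.} 356 (2019).
\bibitem{moore} C. Moore, The phase transition in random regular exact cover. arXiv:1502.07591.
\bibitem{mt} R. Moser and G. Tardos, A constructive proof of the general Lov\'asz Local Lemma. \emph{J. ACM} 57 (2010).
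\bibitem{oai} OpenAI, Computing the random 3-SAT threshold. Preprint (2026), github.com/openai/math.
\bibitem{pan} D. Panchenko, The satisfiability threshold for random $K$-SAT and the zero-temperature M\'ezard--Parisi formula. arXiv:2611.35973.
\bibitem{pp} J. Park and H. T. Pham, A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.} 37 (2024).
\bibitem{rsz} J. Raymond, A. Sportiello and L. Zdeborov\'a, The phase diagram of 1-in-3 satisfiability problem. arXiv:cond-mat/0702610.
\bibitem{regev} O. Regev, On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56 (2009).
\bibitem{vv} N. Vafa and V. Vaikuntanathan, Symmetric perceptrons, number partitioning and lattices. STOC 2025.
\bibitem{zm} L. Zdeborov\'a and M. M\'ezard, Constraint satisfaction problems with isolated solutions are hard. \emph{J. Stat. Mech.} (2008) P12004.
\end{thebibliography}

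\end{document}
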